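# Forecast collapse of nearest-neighbour and attention predictors on overlapping windows of a martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest-neighbour forecast copies the noise of one training target, so it is expected to cost at least twice the Bayes risk. We ask whether this remains true when the training set consists of the $n$ most recent windows of the path being forecast, and the lookback $L$ is long.

It does not. For every non-degenerate price process with stationary, ergodic, square-integrable martingale-difference returns, the one-step nearest-neighbour forecast equals the Bayes forecast with probability tending to one, as long as $n\le e^{cL}$.

For the Gaussian random walk we find where this stops. At $\log n=0.527\ldots\,L$, the limiting risk jumps from $1$ to $3.396\ldots$ times the Bayes risk, and the transition has a Gaussian profile. We also compute the limiting risk of Gaussian-kernel attention at every horizon. It has three phases: replay of the latest target, exponential smoothing, and reuse of noise. Beyond the threshold, no bandwidth recovers the one-step accuracy obtained with less data.

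## 1 Introduction

Forecasting by analogues finds the past window closest to the present one and copies what followed it [2]. The rule is the zero-temperature limit of softmax attention, and time-series foundation models have been observed to imitate it [3].

Andreoletti [1] uses this rule to explain why expressive models forecast financial prices badly. For martingale prices the optimal forecast is flat, and Proposition 2 of [1] states that the nearest neighbour has at least twice the optimal risk. The proof takes the test pair to be independent of the training sample.

In walk-forward and in-context forecasting, however, the query and the training windows are cut from one path. The target of one window is part of the input of the next, and the query almost coincides with the last training inputs. What does the interpolating predictor do then, and what does it cost?

We show that two kinds of windows compete. The latest training window is close to the query because it overlaps it. A remote window can be close only by chance, but there are many of them. The martingale property favours the latest window until the history is exponentially long in $L$. At horizon one, the target of that window is the current price, so the interpolator itself collapses to the optimal forecast.

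The factor two goes back to Cover and Hart [4] and Cover [5]. Kulkarni and Posner [6] allow dependent inputs, but require targets that are conditionally independent given the inputs, which excludes overlap. Sancetta [7] proves consistency of nearest-neighbour averages for recurrent Markov chains on a fixed state space. Benign overfitting of linear models with dependent data is studied in [8].

It is well known in practice that a window tends to match its own small shifts, and these "trivial matches" are routinely excluded [3, 9, 10]. To our knowledge, neither the sample size at which they stop winning nor their effect on the risk has been determined.

Our treatment of remote windows borrows two ideas. The first is exponential tilting for approximate matches, as used by Dembo and Kontoyiannis [11] for two independent stationary sequences. The second is to view kernel weights as a random energy model [12, 13], as has been done for associative memories, kernel estimators and attention [14–17]. In particular, the competition between one distinguished key and exponentially many others appears in [14]. In those works the keys are independent, or independent given class centres. The kernel regression analysis in [15] is non-rigorous and leaves the mean squared error as a conjecture. Here the keys, values and query all come from one null-recurrent path, and we prove convergence of the risk itself.

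### Notations and hypotheses

Let $(X_t)_{t\in\mathbb Z}$ be a price process whose returns $R_t=X_t-X_{t-1}$ are square-integrable martingale differences for a filtration $(\mathcal G_t)$. Only price differences will matter. Write
$$\mathbf X_t=(X_{t-L+1},\dots,X_t),\qquad \mathbf Y_t=(X_{t+1},\dots,X_{t+H}).$$
We forecast $\mathbf Y_0$ from the training pairs $(\mathbf X_{-k},\mathbf Y_{-k})$ with lags $g\le k<g+n$. The gap satisfies $g\ge H$, so every training target is known at time $0$. The choice $g=H$ uses the freshest data available.

For $\beta\in(0,\infty)$, set
$$D_k=\|\mathbf X_0-\mathbf X_{-k}\|^2,\qquad w_k=\frac{e^{-\beta D_k/2}}{\sum_j e^{-\beta D_j/2}},\qquad \hat f_\beta=\sum_k w_k\mathbf Y_{-k}.$$
This is Gaussian-kernel attention. For $\beta=\infty$, all the weight goes to the smallest lag $K$ that minimizes $D_k$. Thus $\hat f_\infty=\mathbf Y_{-K}$ is the interpolating predictor of [1].

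With $\mathbf 1=(1,\dots,1)$, the martingale property gives
$$\mathcal R(\hat f):=\mathbb E\|\mathbf Y_0-\hat f\|^2=\mathcal R^\star+\mathbb E\|\hat f-X_0\mathbf 1\|^2, \tag{1}$$
where $\mathcal R^\star=\mathbb E\|\mathbf Y_0-X_0\mathbf 1\|^2$ is the Bayes risk. If $\mathbb ER_t^2=\sigma^2$ for all $t$, then $\mathcal R^\star=\sigma^2H(H+1)/2$.

We use either of two hypotheses.

- **(M1)** The returns are stationary and ergodic, with $0<\mathbb ER_0^2<\infty$.
- **(M2)** There are $\sigma_0,\sigma_1>0$ such that, for all $t$, $\mathbb E[R_t^2\mid\mathcal G_{t-1}]\ge\sigma_0^2$ and $\mathbb E[e^{R_t^2/\sigma_1^2}\mid\mathcal G_{t-1}]\le2$.

The first allows heavy tails and volatility clustering. The second does not require stationarity.

Throughout, $H$ and $g$ are fixed and $L\to\infty$. Constants $c,C>0$ do not depend on $L$, $n$ or $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(L^{-p})$ for every $p$.

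### Main results and organization of the paper

Section 2 proves that $K=g$ with high probability for general martingales when $n\le e^{cL}$. Section 3 treats Gaussian returns and gives the limiting risk, the sharp threshold and the critical window. Section 4 evaluates the constants. The Appendix contains a local limit theorem and a Poisson approximation for the remote windows.

## 2 Replay and collapse for martingale prices

### Which window is the nearest?

The distance $D_k$ is the squared error, over the last $L$ dates, of the rule "predict $X_t$ by $X_{t-k}$". Nearest-neighbour search is therefore empirical risk minimization over $n$ lagged forecasts. For a martingale, the best of these has the shortest lag.

**Proposition 1.** *Assume (M1) or (M2). There is $c>0$ such that, if $n\le e^{cL}$, then $\mathbb P(K=g)\to1$. Under (M2), moreover,*
$$\mathcal R(\hat f_\infty)=\mathbb E\|\mathbf Y_0-\mathbf Y_{-g}\|^2+o(1).$$

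*Proof.* We construct $c_0>0$ and an event $G$, not depending on $k$, such that
$$\mathbb P\big(G\cap\{D_k<D_g+c_0L\}\big)\le(g+1)e^{-c_0L}\qquad\text{for all }k>g. \tag{2}$$
The event $G$ will have probability tending to one under (M1), and will hold w.o.p. under (M2). Under (M1) we use the natural filtration of the returns.

For $-L<t\le0$, put $a_t=X_{t-g}-X_{t-k}$ and $\Delta_t=\sum_{i=0}^{g-1}R_{t-i}$. Then $a_t$ is $\mathcal G_{t-g}$-measurable and
$$D_k-D_g=\|a\|^2+2\langle a,\Delta\rangle .$$
As in the offset analysis of least squares [18], we show that the quadratic term dominates.

*The quadratic term.* Call a date $t$ active if both $\{R_t\ge r\}$ and $\{R_t\le-r\}$ have probability at least $r$ given $\mathcal G_{t-1}$.

Under (M1), a conditionally centred variable that is not zero takes both signs, so date $0$ is active with positive probability for small $r$. Under (M2), Hölder's inequality bounds $\mathbb E[R_t^\pm\mid\mathcal G_{t-1}]=\frac12\mathbb E[|R_t|\mid\mathcal G_{t-1}]$ from below. The Paley–Zygmund inequality then makes every date active for small $r$.

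Let $G_1$ be the event that at least $pL$ of the dates $t-g$ are active. For small $p>0$, its probability tends to one under (M1), by the ergodic theorem, and equals one under (M2).

Now $a_t-R_{t-g}$ is $\mathcal G_{t-g-1}$-measurable. Hence $\mathbb P(|a_t|\ge r\mid\mathcal G_{t-g-1})\ge r$ when $t-g$ is active. With $y=r^3p/2$, Azuma's inequality gives
$$\mathbb P\big(G_1\cap\{\|a\|^2<yL\}\big)\le e^{-r^2p^2L/8}.$$

*Large returns.* Write $R_t=R_t'+R_t''$, where
$$R_t'=R_t1_{|R_t|\le M}-\mathbb E[R_t1_{|R_t|\le M}\mid\mathcal G_{t-1}],$$
and split $\Delta=\Delta'+\Delta''$ accordingly. Let
$$G_2=\Big\{g^2\sum_{-L-g<t\le0}(R_t'')^2\le yL/64\Big\},\qquad G=G_1\cap G_2 .$$
For large fixed $M$, the ergodic theorem gives $\mathbb P(G_2)\to1$ under (M1). Under (M2), the conditional means of $(R''_t)^2$ are uniformly small and all their moments are bounded, so $G_2$ holds w.o.p. by Burkholder's inequality.

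On $G_2$ we have $\|\Delta''\|^2\le yL/64$. If also $\|a\|^2\ge yL$, then $2|\langle a,\Delta''\rangle|\le\|a\|^2/4$.

*Bounded returns.* For $0\le i<g$, the coefficient $a_t$ is known before $R'_{t-i}$, and $|R'_{t-i}|\le2M$. Hoeffding's lemma gives
$$\mathbb E\exp\Big(-\theta\sum_ta_tR'_{t-i}-2\theta^2M^2\|a\|^2\Big)\le1 .$$
Take $\theta=1/(32gM^2)$. By Markov's inequality,
$$\mathbb P\Big(\sum_ta_tR'_{t-i}\le-\frac{\|a\|^2}{8g},\ \|a\|^2\ge yL\Big)\le e^{-\theta yL/(16g)}.$$
On $G$, and outside the $g+1$ exceptional events above, $D_k-D_g\ge\|a\|^2/2\ge yL/2$. This proves (2). A union bound gives the first claim with $c=c_0/2$.

*The risk.* Assume (M2) and $\log n=O(L)$. For every fixed $\beta\in(0,\infty]$,
$$\mathbb E\Big[\Big(\sum_kw_k\|\mathbf Y_{-k}-X_0\mathbf 1\|^2\Big)^2\Big]=O(L^2). \tag{3}$$
Indeed, $|X_{-k+h}-X_0|\le\sqrt{D_k}+H\max_{0\le j\le g+n}|R_{-j}|$, and the maximum has fourth moment $O(L^2)$. The entropy of $(w_k)$ is at most $\log n$, so $\sum_kw_kD_k\le D_g+(2/\beta)\log n$. Finally, $\mathbb ED_g^2=O(L^2)$.

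When $n\le e^{cL}$, we have $K=g$ w.o.p. The second claim follows from (1), (3) and the Cauchy–Schwarz inequality. ∎

### Interpolation at no cost

**Corollary 1.** *Let $g=H$ and $n\le e^{cL}$.*

1. *If $H=1$, then $\mathbb P(\hat f_\infty=X_0)\to1$ under (M1) or (M2). Under (M2), $\mathcal R(\hat f_\infty)/\mathcal R^\star\to1$.*
2. *For any $H$, under (M2) and with $\mathbb ER_t^2$ constant,*
$$\frac{\mathcal R(\hat f_\infty)}{\mathcal R^\star}\to\frac{2H}{H+1}<2 .$$

*Proof.* For $H=1$ we have $\mathbf Y_{-1}=X_0$. In general, constant variance $\sigma^2$ gives $\mathbb E\|\mathbf Y_0-\mathbf Y_{-g}\|^2=gH\sigma^2$. ∎

So the independence of the test pair cannot be removed from the bound of [1], at any horizon. The predictor does copy the noise of its last training pair. For $H=1$, that noise is exactly the last price move, which the Bayes forecast also contains.

## 3 Prediction error for exponentially long histories

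From now on the returns are independent $N(0,1)$ variables. For $\lambda>0$, put
$$s=s(\lambda)=\sqrt{\frac{\lambda}{\lambda+4}},\qquad q(\lambda)=\frac{1-s}{1+s},\qquad \Psi(\lambda)=\log\frac{1+s}{1-s}+s,$$
$$\delta(\lambda)=\Psi'(\lambda)=\frac{(1-s^2)(3-s^2)}{8s},\qquad I(\lambda)=\Psi(\lambda)-\lambda\delta(\lambda)=\log\frac{1+s}{1-s}-\frac{s(1-s^2)}2 .$$
Both $\delta$ and $I$ are bijections of $(0,\infty)$, the first decreasing and the second increasing. The function $J=I\circ\delta^{-1}$ has derivative $-\delta^{-1}$, so it is decreasing and strictly convex.

**Proposition 2.** *Let $(\log n)/L\to\alpha\in(0,\infty)$ and fix $\beta\in(0,\infty]$. With $1/\infty=0$, set*
$$\lambda_\alpha=I^{-1}(\alpha),\qquad\gamma=\min(\beta,\lambda_\alpha),\qquad q=q(\gamma),\qquad F=\delta(\gamma)-\frac{\alpha-I(\gamma)}{\beta}.$$

1. *If $g<F$, then $w_g\to1$ in probability and $\mathcal R(\hat f_\beta)\to gH$.*
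2. *If $g>F$, then $w_g\to0$ in probability and*
$$\mathcal R(\hat f_\beta)\to\mathcal R^\star+\frac{Hq^2}{1-q^2}+\Big(1-\frac\gamma\beta\Big)\Big(\mathcal R^\star+\frac{Hq}{1-q}\Big). \tag{4}$$
*The last term is the limit of $\mathbb E\|\hat f_\beta-\bar X\mathbf 1\|^2$, where $\bar X=(1-q)\sum_{j\ge0}q^jX_{-j}$.*

There are thus three phases.

- **Replay** ($g<F$). Attention repeats the latest training target.
- **Smoothing** ($g>F$, $\beta\le\lambda_\alpha$). The forecast is flat, at the level of an exponential moving average of past prices.
- **Noise reuse** ($g>F$, $\beta>\lambda_\alpha$). A few remote windows carry most of the weight, and their noise is added to the moving average.

To prepare the proof, reverse time. Let $S_k=X_{-k}-X_0$, which is a Gaussian random walk. The query is $u=(S_0,\dots,S_{L-1})$, and its increments are $\xi=\nabla u\in\mathbb R^{L-1}$, where $(\nabla u)_j=u_j-u_{j-1}$. Lag $k$ corresponds to the segment $W^k=(S_{k+j})_{-H\le j<L}$. For a path $W$, put
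$$D(W)=\sum_{j=0}^{L-1}(W_j-u_j)^2,\qquad \mathbf y(W)=(W_{-1},\dots,W_{-H}).$$
Then $D_k=D(W^k)$ and $\mathbf Y_{-k}-X_0\mathbf 1=\mathbf y(W^k)$.

Let $\mathbb Q$ be the shift-invariant, $\sigma$-finite measure on two-sided paths under which $W_0$ has Lebesgue measure and the increments are independent $N(0,1)$. For fixed $u$, define
$$Z(\lambda)=\int e^{-\lambda D/2}\,d\mathbb Q,\qquad dP_\lambda=\frac{e^{-\lambda D/2}}{Z(\lambda)}\,d\mathbb Q .$$
Put $A=\nabla^\top\nabla$ and $A'=\nabla\nabla^\top$. Completing the square shows that, under $P_\lambda$,
$$(W_j-u_j)_{0\le j<L}\sim N\big(-(A+\lambda)^{-1}\nabla^\top\xi,\ (A+\lambda)^{-1}\big), \tag{5}$$
and that
$$L\Psi_L(\lambda):=-2\log Z(\lambda)=\log\det(A+\lambda)+\lambda\,\xi^\top(A'+\lambda)^{-1}\xi-\log2\pi . \tag{6}$$
The law $P_\lambda$ is the posterior of a random walk observed in white noise. Exponential smoothing therefore appears for the same reason as in Muth [19].

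Let $m(\lambda)$ and $v(\lambda)$ be the mean and variance of $W_0$ under $P_\lambda$, and let $\varphi$ be the density of $D$ under $\mathbb Q$. Write $d=\delta(\gamma)$ and $\kappa=(\alpha-I(\gamma))/2\ge0$. The next lemma is proved in Appendix A.1.

**Lemma 1.** *There are an event $\Omega_0\in\sigma(u)$, holding w.o.p., and a variable $\Gamma(u)\ge\max(1,|m(\gamma)|)$ with $\mathbb E\Gamma^4=O(1)$, with the following properties. On $\Omega_0$ we have $\|\xi\|^2\le2L$. Also on $\Omega_0$, uniformly in $u$ and in $x/L\in[d/2,2d]$, with $\lambda=\delta^{-1}(x/L)$:*

*(a) $\Psi_L(\lambda)=\Psi(\lambda)+o(1)$, $\ \log\varphi(x)=-\frac L2\big(J(x/L)+o(1)\big)$, and $(\log\varphi)'(x)=\lambda/2+o(1)$.*

*(b) $|2\log\varphi(x)-\gamma x+L\Psi_L(\gamma)|\le C(x-L\Psi_L'(\gamma))^2/L+C\log L$.*

*(c) Under $\mathbb Q(\cdot\mid D=x)$, $W_0$ has mean $m(\gamma)+O(\Gamma e_x)$ and variance $v(\gamma)+O(\Gamma^2e_x)$, where $e_x=|x/L-d|+o(1)$.*

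*Moreover, $v(\gamma)\to q/(1-q)$, and $m(\gamma)\to\bar X-X_0$ in mean square.*

Let $b=\lfloor e^{\eta L}\rfloor$ for a small $\eta>0$, and call a training lag *remote* if $k\ge b$. Let $p_r$ be the $N(0,r)$ density. Given $u$, the law of $(S_{k+j})_{j\ge-H}$ for a remote $k$ has density
$$p_{k-H-L+1}(W_{-H}-u_{L-1})\le k^{-1/2}$$
with respect to $\mathbb Q$. Hence, for $h\ge0$,
$$\mathbb E\Big[\sum_{k\text{ remote}}h\big((S_{k+j})_{j\ge-H}\big)\,\Big|\,u\Big]\le3\sqrt n\int h\,d\mathbb Q. \tag{7}$$
The effective number of candidates is $\sqrt n$, because a window must first be at the right price level.

Let $B_\varepsilon=\{W:|D(W)/L-d|\le\varepsilon\}$, and let $\Xi$ be the set of remote segments that lie in $B_\varepsilon$. Appendices A.2 and A.3 prove that $\Xi$ is nearly Poisson.

**Lemma 2.** *Let $\eta>0$ be small enough, and let $0<\varepsilon<\min(\eta/(20\gamma),d/2)$. There are a $\sigma$-field $\mathcal A\supset\sigma(S_0,\dots,S_b)$, an $\mathcal A$-measurable number $\ell$ and, on an enlarged space, a point process $\Pi$ with the following properties. Given $\mathcal A$, $\Pi$ is Poisson with intensity $\ell\,\mathbb Q|_{B_\varepsilon}$. Moreover, w.o.p.,*
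$$\big|\log\ell-\tfrac12\log n\big|\le4L^{1/4},\qquad|\Xi\,\triangle\,\Pi|\le e^{(\kappa-\eta/10)L}.$$
*In particular, $\Xi=\Pi$ w.o.p. when $\kappa=0$.*

*Proof of Proposition 2.* Fix $\eta$ as in Lemma 2, with $\eta<c_0\min(1,\beta)/4$, and take $\varepsilon$ small. We call a quantity *negligible* if it is at most $e^{-cL}$ w.o.p., where $c$ may depend on $\varepsilon$.

*Recent windows.* By (2), w.o.p. $D_k\ge D_g+c_0L$ for all $g<k<b$. The total weight of these lags is therefore negligible. Also, $D_g$ is a Gaussian quadratic form with trace $gL$ and norm at most $g^2$, so $D_g=gL+o(L)$ w.o.p.

*Remote windows.* By the two lemmas, w.o.p.
$$\ell\,\mathbb Q(B_\varepsilon)=\exp\Big\{\frac L2\big(\alpha-J(d+\varepsilon)+o(1)\big)\Big\}.$$
Since $0<J(d)-J(d+\varepsilon)\le\gamma\varepsilon$, it follows that w.o.p.
$$e^{\kappa L}\le|\Pi|,\ |\Xi|\le e^{(\kappa+\gamma\varepsilon)L}. \tag{8}$$

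Suppose $\beta>\gamma$, so that $\kappa=0$. Take $x=d-\varepsilon$ and $\lambda=\delta^{-1}(x)$. On $\Omega_0$,
$$\mathbb Q(D\le xL)\le Z(\lambda)e^{\lambda xL/2}=e^{-L(J(x)+o(1))/2},$$
and $J(x)>\alpha$. By (7), w.o.p. no remote segment lies below the band $B_\varepsilon$. For $\beta=\infty$, this and (8) place the smallest remote distance within $\varepsilon L$ of $FL=dL$.

Now let $\beta<\infty$. Take $x=d+\varepsilon$ and $\lambda=\delta^{-1}(x)<\beta$. Then
$$\int_{D\ge xL}e^{-\beta D/2}\,d\mathbb Q\le Z(\lambda)e^{-(\beta-\lambda)xL/2}=e^{-L(J(x)+\beta x+o(1))/2}.$$
If $\beta=\gamma$, the same bound holds for the region $D\le xL$ with $x=d-\varepsilon$. In both cases strict convexity gives
$$J(x)+\beta x>J(d)+\beta d=\alpha+\beta F.$$
By (7), the sum of $e^{-\beta D_k/2}$ over remote segments outside $B_\varepsilon$ is a negligible multiple of $e^{-\beta FL/2}$.

By (8), the sum inside $B_\varepsilon$ is $e^{-\beta FL/2+O(\varepsilon)L}$ w.o.p. This also holds with any smaller $\varepsilon$. Hence the segments outside $B_\varepsilon$ carry a negligible fraction of the remote weight.

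*The case $g<F$.* Comparing with $D_g=gL+o(L)$, we see that $1-w_g$ is negligible. Since
$$\|\hat f_\beta-\mathbf Y_{-g}\|^2\le(1-w_g)\sum_kw_k\|\mathbf Y_{-k}-\mathbf Y_{-g}\|^2,$$
the bound (3) gives $\hat f_\beta-\mathbf Y_{-g}\to0$ in mean square. This proves part 1.

*The case $g>F$: reduction to $\Pi$.* The same comparison shows that the weight outside $\Xi$ is negligible. Give the points $V_i$ of $\Pi$ weights $\pi_i\propto e^{-\beta D(V_i)/2}$, with all the weight on the minimizer if $\beta=\infty$. Set $\tilde f=\sum_i\pi_i\mathbf y(V_i)$, an empty sum being zero.

View $w$ and $\pi$ as measures on segments. Their total variation distance is negligible. If $\kappa=0$, this holds because $\Xi=\Pi$ w.o.p. If $\kappa>0$, then $\beta=\gamma$, and two weights in the band differ by a factor of at most $e^{\gamma\varepsilon L}$. So $\Xi\triangle\Pi$ has relative weight at most $e^{(\gamma\varepsilon-\eta/10)L}\le e^{-\eta L/20}$.

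By Cauchy–Schwarz,
$$\|\hat f_\beta-X_0\mathbf 1-\tilde f\|^2\le\|w-\pi\|\int\|\mathbf y\|^2\,d(w+\pi).$$
The bound (3) also holds for $\pi$. Indeed, $W_0^2\le D\le2dL$ on the band, and the increments to the left of $0$ are Gaussian and independent of the weights. Hence $\hat f_\beta-X_0\mathbf 1-\tilde f\to0$ in mean square.

*The risk of the Poisson predictor.* Condition on $\mathcal A$ and on the distances $x_i=D(V_i)$. The points $V_i$ are then independent, with laws $\mathbb Q(\cdot\mid D=x_i)$. Under these laws, $W_{-h}-W_0$ is $N(0,h)$ and independent of $W_0$. For $\mu\in\{0,m(\gamma)\}$, Lemma 1(c) gives, on $\Omega_0\cap\{\Pi\ne\emptyset\}$,
$$\mathbb E\big[\|\tilde f-\mu\mathbf 1\|^2\mid\mathcal A,(x_i)\big]=H(m(\gamma)-\mu)^2+\big(\mathcal R^\star+Hv(\gamma)\big)\sum_i\pi_i^2+O\big(\Gamma^2(\varepsilon+o(1))\big). \tag{9}$$

We claim that, for small $\varepsilon$,
$$\mathbb E\sum_i\pi_i^2\to1-\gamma/\beta. \tag{10}$$
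This is clear if $\beta=\infty$. If $\kappa>0$, then (8) gives $\max_i\pi_i\le e^{(\gamma\varepsilon-\kappa)L}\to0$ w.o.p.

Suppose $\kappa=0$ and $\beta<\infty$. By the two lemmas, w.o.p. there is an $\mathcal A$-measurable $x_*=dL+o(L)$ with $\ell\varphi(x_*)=1$. By Lemma 1(a), the intensity of the points $z_i=x_i-x_*$ converges locally uniformly to $e^{\gamma z/2}$. It is at most $e^{\gamma_-z/2}$ for $z<0$ and at most $e^{\gamma_+z/2}$ for $z>0$. Here $0<\gamma_-<\gamma<\gamma_+$, and $\gamma_+$ is close to $\gamma$ when $\varepsilon$ is small. So the point process converges in total variation on each half-line $(-\infty,T]$. There are two cases.

- If $\beta=\gamma$, take $\gamma_+<2\beta$. Then $\sum_ie^{-\beta z_i}$ is tight, while $\sum_ie^{-\beta z_i/2}\to\infty$ in probability. This gives (10).
- If $\beta>\gamma$, take $\gamma_+<\beta$. The conditional mean of $\sum_{z_i>T}e^{-\beta z_i/2}$ is then uniformly small for large $T$. So $\sum_i\pi_i^2$ converges in law to its analogue for the limit process.

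In the second case, put $\rho=\gamma/\beta$. Up to a common factor, the limiting points $e^{-\beta z_i/2}$ are the jumps up to time one of a stable subordinator with Laplace exponent $t^\rho$. Write the inverse square of their sum $\Sigma$ as $\int_0^\infty te^{-t\Sigma}dt$. Mecke's formula then gives the classical Poisson–Dirichlet value
$$\int_0^\infty t\cdot\rho(1-\rho)t^{\rho-2}e^{-t^\rho}\,dt=1-\rho .$$
This proves (10).

Finally, $\mathbb E(\bar X-X_0)^2=q^2/(1-q^2)$. Take expectations in (9), let $L\to\infty$ and then $\varepsilon\to0$, and use (1). The two choices of $\mu$ give the two limits in part 2. ∎

The first consequence is that a longer history can do damage that no bandwidth repairs.

**Corollary 2.** *Let $\alpha_g=J(g)$ and $s=s(\lambda_\alpha)$. Then*
$$\mathcal R(\hat f_\infty)\to\begin{cases}gH,&\alpha<\alpha_g,\\[1mm] 2\mathcal R^\star+H\dfrac{(1-s)(3-s)}{4s},&\alpha>\alpha_g.\end{cases}$$
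*If $\alpha>\alpha_g$, then*
$$\min_{\beta\in(0,\infty]}\lim_{L\to\infty}\mathcal R(\hat f_\beta)=\mathcal R^\star+H\frac{(1-s)^2}{4s}>\mathcal R^\star,$$
*and the minimum is attained at $\beta=\lambda_\alpha$. In particular, for $g=H=1$, the Bayes risk is reached below the threshold, and no fixed $\beta$ reaches it above.*

*Proof.* For $\beta\ge\lambda_\alpha$ we have $F=\delta(\lambda_\alpha)$, which exceeds $g$ exactly when $\alpha<\alpha_g$. Also,
$$\frac q{1-q}=\frac{1-s}{2s},\qquad\frac{q^2}{1-q^2}=\frac{(1-s)^2}{4s}.$$
This gives the first claim.

For $\beta<\lambda_\alpha$, concavity of $\Psi$ gives $F=(\Psi(\beta)-\alpha)/\beta\le\delta(\lambda_\alpha)$. So (4) applies to every $\beta$ when $\alpha>\alpha_g$. Its last term is nonnegative, $q(\cdot)$ is decreasing, and $\gamma\le\lambda_\alpha$. Hence $\beta=\lambda_\alpha$ is optimal. ∎

The transition takes place in a window of width $\sqrt L$ in $\log n$.

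**Proposition 3.** *Let $\gamma=\delta^{-1}(g)$, $s=s(\gamma)$ and $q=q(\gamma)$. Put*
$$t_j=\gamma(g-|j|)_+-sq^{|j|},\qquad\varsigma_g^2=2\sum_{j\in\mathbb Z}t_j^2>0.$$
*If $\log n=\alpha_gL+z\sqrt L+o(\sqrt L)$, then $\mathbb P(K=g)\to\Phi(-z/\varsigma_g)$, where $\Phi$ is the standard normal distribution function.*

*Proof.* Here $d=g$ and $\kappa=0$. By the first two steps of the proof of Proposition 2, w.o.p. $K=g$ exactly when $\Pi$ has no point with $D<D_g$. Since $D_g$ is $\mathcal A$-measurable,
$$\mathbb P(K=g)=\mathbb Ee^{-\Lambda}+o(1),\qquad\Lambda=\ell\,\mathbb Q(B_\varepsilon\cap\{D<D_g\}).$$
By the derivative estimate in Lemma 1(a), w.o.p. $\Lambda$ is within constant factors of $\ell\varphi(D_g)$.

Up to additive constants, $D_g$ and $L\Psi_L'(\gamma)$ are Gaussian quadratic forms of bounded norm. Both have mean $gL+O(1)$, by (11) below, so they differ by $O_{\mathbb P}(\sqrt L)$. Lemma 1(b) and Lemma 2 give
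$$2\log\Lambda=\log n+\gamma D_g-L\Psi_L(\gamma)+o_{\mathbb P}(\sqrt L)=z\sqrt L+T_L+o_{\mathbb P}(\sqrt L).$$
Here $T_L$ is the centred version of $\gamma D_g-\gamma\xi^\top(A'+\gamma)^{-1}\xi$, and we used $\alpha_g=\Psi(\gamma)-\gamma g$.

As a form in the increments of $S$, $D_g$ has entries $(g-|i-j|)_+$, apart from boundedly many. The product of $A'+\gamma$ with $(sq^{|i-j|})$ equals $\gamma$ times the identity, except in the first and last rows, where the error decays geometrically.

So the matrix of $T_L$ has bounded norm, and differs from $(t_{i-j})$ by a bounded amount in Hilbert–Schmidt norm. Thus $\operatorname{Var}T_L\sim\varsigma_g^2L$. After diagonalization, Lyapunov's theorem gives $T_L/\sqrt L\Rightarrow N(0,\varsigma_g^2)$. It follows that $\mathbb Ee^{-\Lambda}\to\Phi(-z/\varsigma_g)$. ∎

## 4 Numerical values: walk-forward forecasting

The table evaluates Corollary 2 for $g=H$; no simulation is involved. At the threshold, $s$ is the root in $(0,1)$ of $(1-s^2)(3-s^2)=8Hs$.

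| $H$ | threshold $\alpha_H$ | $\mathcal R(\hat f_\infty)/\mathcal R^\star$ below | $\mathcal R(\hat f_\infty)/\mathcal R^\star$ just above |
|---|---|---|---|
| 1 | 0.5271 | 1 | 3.396 |
| 2 | 0.2761 | 1.333 | 4.149 |
| 5 | 0.1122 | 1.667 | 5.031 |
| 30 | 0.01875 | 1.935 | 5.807 |
| $H\to\infty$ | $\sim9/(16H)$ | $\to2$ | $\to6$ |

For $H=1$, the best bandwidth gives the ratio $1.353$ just above the threshold, and $\varsigma_1\approx0.436$. For each fixed $H$, the nearest neighbour approaches the classical factor two as $\alpha\to\infty$.

With the lookback $L=451$ of [1], the leading term $\alpha_HL$ of the critical $\log n$ is about $238$ for $H=1$ and about $8.5$ for $H=30$. These figures ignore finite-size corrections. The experiment in [1] takes one window per trading session, so its windows do not overlap and our results do not describe it.

## 5 Conclusion

On long overlapping windows of a martingale, the nearest neighbour replays the latest target unless the sample is exponentially large. At horizon one, with the freshest data, this is the Bayes forecast. A fixed exclusion zone does not remove the effect: the match moves to the edge of the zone, and the risk grows linearly with the gap. For Gaussian returns, chance analogues take over at $\log n\sim J(g)L$, and (4) gives their cost.

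Replay holds for general martingales, but the sharp constants are proved only for Gaussian returns. The results concern a fixed kernel on raw price windows. Learned keys, normalization of each window, and the boundary $g=F$ at finite $\beta$ are not covered.

## Appendix

### A.1 A window at a given distance: proof of Lemma 1

Fix a compact interval $[\lambda_0,\lambda_1]\subset(0,\infty)$ whose interior contains $\delta^{-1}([d/2,2d])$.

**The function $\Psi_L$.** The eigenvalues of $A$ are $2-2\cos(\pi j/L)$ for $0\le j<L$. Those of $A'$ are the same, without zero. We have
$$\frac1\pi\int_0^\pi\log(\lambda+2-2\cos\omega)\,d\omega=\log\frac{1+s}{1-s},\qquad\frac1\pi\int_0^\pi\frac{\lambda\,d\omega}{\lambda+2-2\cos\omega}=s.$$
Riemann sums in (6) therefore give, locally uniformly,
$$\mathbb E\Psi_L=\Psi+O(1/L),\qquad\mathbb E\Psi_L'=\delta+O(1/L). \tag{11}$$

The quadratic form in (6) has norm at most one. It is thus within $L^{3/4}$ of its mean, except with probability $2e^{-c\sqrt L}$. Apply this on a grid of mesh $1/L$ in a neighbourhood of $[\lambda_0,\lambda_1]$. Let $\Omega_0$ be the resulting event, intersected with $\{\|\xi\|^2\le2L\}$. Since $\Psi_L$ is increasing and concave, $\Psi_L\to\Psi$ and $\Psi_L'\to\delta$ uniformly on $\Omega_0\times[\lambda_0,\lambda_1]$.

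**Local limit theorem.** Given $x$, choose $\hat\lambda$ with $L\Psi_L'(\hat\lambda)=x$. Then $\hat\lambda=\lambda+o(1)$, and $D$ has mean $x$ under $P_{\hat\lambda}$.

By (5), under this law $D=\sum_j(\mu_j+\sqrt{\nu_j}N_j)^2$, with independent standard normals $N_j$, with $c\le\nu_j\le C$ and $\sum_j\mu_j^2\le CL$. Its characteristic function is
$$\chi(\theta)=\prod_j(1-2i\theta\nu_j)^{-1/2}\exp\frac{i\theta\mu_j^2}{1-2i\theta\nu_j}.$$
Thus $|\chi(\theta)|\le(1+c\theta^2)^{-L/4}$, the variance is of order $L$, and $(\log\chi)'''=O(L)$.

Let $\psi$ be the density of $D$ under $P_{\hat\lambda}$. Fourier inversion and dominated convergence on the scale $\theta\asymp L^{-1/2}$ give
$$\psi(x)\asymp L^{-1/2},\qquad|\psi'(x)|\le\int|\theta\chi(\theta)|\,d\theta=O(1/L). \tag{12}$$
Since $\varphi(y)=Z(\hat\lambda)e^{\hat\lambda y/2}\psi(y)$ for all $y$, we obtain
$$2\log\varphi(x)=\hat\lambda x-L\Psi_L(\hat\lambda)+O(\log L),\qquad(\log\varphi)'(x)=\hat\lambda/2+O(L^{-1/2}).$$
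This proves (a).

The function $\zeta\mapsto\zeta x-L\Psi_L(\zeta)$ is minimal at $\hat\lambda$. Its second derivative is $\frac12\operatorname{Var}_{P_\zeta}D\ge cL$ on $[\lambda_0,\lambda_1]$. This proves (b).

**The endpoint.** Let $e_0,\dots,e_{L-1}$ be the standard basis. By (5), and because $u_0=0$,
$$m(\zeta)=-e_0^\top(A+\zeta)^{-1}\nabla^\top\xi,\qquad v(\zeta)=e_0^\top(A+\zeta)^{-1}e_0 .$$
These formulas extend analytically to $\operatorname{Re}\zeta>0$. For $r=1,2$,
$$(A+\zeta)^{-r}=\int_0^\infty t^{r-1}e^{-\zeta t}e^{-tA}\,dt,$$
and $e^{-tA}$ is a stochastic matrix. On $\operatorname{Re}\zeta\ge\lambda_0$, we therefore have $|v|,|v'|\le C$ and $|m|,|m'|\le\Gamma$, where
$$\Gamma=1+\sum_j\big[(A+\lambda_0)^{-1}+(A+\lambda_0)^{-2}\big]_{0j}\,|(\nabla^\top\xi)_j| .$$
The coefficients are nonnegative with bounded sum, so $\mathbb E\Gamma^4=O(1)$.

Put $F_1=m$ and $F_2=m^2+v$. By analytic continuation,
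$$\int W_0^re^{i\theta D}\,dP_{\hat\lambda}=\chi(\theta)F_r(\hat\lambda-2i\theta).$$
Conditioning on $D=x$ gives the same law under $\mathbb Q$ as under $P_{\hat\lambda}$. By (12),
$$\mathbb Q[W_0^r\mid D=x]=\frac{1}{2\pi\psi(x)}\int e^{-i\theta x}\chi(\theta)F_r(\hat\lambda-2i\theta)\,d\theta=F_r(\hat\lambda)+O(\Gamma^rL^{-1/2}).$$
Since $|\hat\lambda-\gamma|\le C|x/L-d|+o(1)$, this proves (c).

Finally, let $h_j=q^{j+1}/(1-q)$. Since $\gamma=q+q^{-1}-2$, we have $(A+\gamma)h=e_0+O(q^L)e_{L-1}$. Thus $(A+\gamma)^{-1}e_0=h+O(q^L)$ in norm. This gives $v(\gamma)\to q/(1-q)$ and, in mean square,
$$m(\gamma)\to\sum_{j\ge1}q^j(S_j-S_{j-1})=\bar X-X_0. \qquad∎$$

### A.2 Chance matches do not cluster

Let $D^{(j)}(W)=\sum_{i=0}^{L-1}(W_{i+j}-u_i)^2$. We show that there is $c_1>0$, depending only on $\gamma$, such that w.o.p. in $u$,
$$\mathbb Q(D\le x,\ D^{(j)}\le x)\le2e^{-c_1L}Z(\gamma)e^{\gamma x/2}\qquad\text{for all }j\ge1,\ x>0. \tag{13}$$

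Let $P_\gamma^{(j)}$ be the tilt of $\mathbb Q$ by $D^{(j)}$. By shift invariance, its normalizing constant is also $Z(\gamma)$.

Under $P_\gamma$, the increments of $W$ are Gaussian with covariance at most the identity. Their mean $a$ equals $\gamma(A'+\gamma)^{-1}\xi$ on $\{1,\dots,L-1\}$ and is zero elsewhere. Under $P^{(j)}_\gamma$, the same holds with mean $a^{(j)}=(a_{i-j})_i$. Testing in the direction $a-a^{(j)}$ gives a half-space $E$ such that
$$P_\gamma(E^c),\ P_\gamma^{(j)}(E)\le e^{-\|a-a^{(j)}\|^2/8}.$$

On $\{D\le x\}$ we have $d\mathbb Q\le Z(\gamma)e^{\gamma x/2}dP_\gamma$. On $\{D^{(j)}\le x\}$ the same holds with $P_\gamma^{(j)}$. Use the first bound on $E^c$ and the second on $E$. Then (13) follows once $\|a-a^{(j)}\|^2\ge8c_1L$ for all $j$.

As a random vector of $\mathbb R^{L-1}$, $a$ has density at most $(1+4/\gamma)^{L-1}$. The map $a\mapsto(a_i-a_{i-j})_{1\le i<L}$ is triangular with unit diagonal, so it preserves volume. A ball of radius $\sqrt{8c_1L}$ has volume at most $(Cc_1)^{(L-1)/2}$. For small $c_1$, the image of $a$ thus lies in this ball with probability at most $e^{-L}$. There are fewer than $L$ distinct maps, so a union bound proves (13). ∎

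### A.3 Poisson approximation along one path: proof of Lemma 2

Take $\eta<\min(c_1/2,I(\gamma)/8)$. In particular, $\eta<\alpha$.

**Independent bridges.** Let $\mathcal A$ be generated by $S_0,\dots,S_b$ and by the values $S_{ib}$, $i\ge1$. Given $\mathcal A$, the pieces of $S$ on the blocks $[ib,(i+1)b]$, $i\ge1$, are independent Gaussian bridges.

Call a remote lag *marginal* if it is within $b^{4/5}$ of a multiple of $b$. Call it *regular* if it is not marginal and $|S|\le b^{3/5}$ at both ends of its block. Let
$$\mathcal C=\{W:|W_j|\le L^3\text{ for }-H\le j<L\},$$
so that $2\le\mathbb Q(\mathcal C)\le2L^3$ for large $L$. Two facts control the lags that are not regular.

(i) The sum of $k^{-1/2}$ over marginal lags is $O(\sqrt n\,b^{-1/5})$. So (7), restricted to these lags, gains a factor $Cb^{-1/5}$.

(ii) Except with probability $Cn\,e^{-cb^{1/5}}$, the walk oscillates by at most $b^{3/5}/2$ on every block that contains a training lag. On this event, every remote, non-marginal $k$ with $W^k\in\mathcal C$ is regular.

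Consider a regular lag $k$ in block $i$. Let $x$ and $y$ be the end values of the block, and put $r=k-H-ib$ and $r'=(i+1)b-k-L+1$. Given $\mathcal A$, the density of $W^k$ with respect to $\mathbb Q$ is
$$\rho_k(W)=\frac{p_r(W_{-H}-x)\,p_{r'}(y-W_{L-1})}{p_b(y-x)}.$$
Since $r,r'\ge b^{4/5}/2$ and $|x|,|y|\le b^{3/5}$,
$$\rho_k(W)=\rho_k(0)\big(1+O(L^3b^{-1/5})\big)\quad\text{on }\mathcal C. \tag{14}$$
Let $\ell_i$ be the sum of $\rho_k(0)$ over the regular lags of block $i$, and let $\ell=\sum_i\ell_i$.

**The size of $\ell$.** Let $N$ count the regular lags with $W^k\in\mathcal C$. By (14),
$$\mathbb E[N\mid\mathcal A]=(1+o(1))\,\ell\,\mathbb Q(\mathcal C).$$
The same identity within one block gives $\ell_i\le b$. Comparison with (7) gives $\mathbb E[\ell\mid u]\le4\sqrt n$, so $\ell\le\sqrt n\,e^{L^{1/4}}$ w.o.p.

For the lower bound, realize $S$ as a Brownian motion at integer times. By Lévy's theorem, its local time at zero up to time $t$ has the law of $\sqrt t\,|N(0,1)|$. Gaussian tail bounds and the strong Markov property show that the following hold w.o.p.

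- The local time at time $n$ is at least $\sqrt n\,e^{-L^{1/4}}$, and at time $b$ it is at most $L\sqrt b$.
- On each interval $[k,k+1]\subset[0,n+g+L]$, both the oscillation and the gain in local time are at most $L$.

Hence at least $(\sqrt n\,e^{-L^{1/4}}-L\sqrt b)/L$ remote lags $k$ have a zero in $[k,k+1]$. Each of them has $W^k\in\mathcal C$. By (i) and (ii), w.o.p. at most $\sqrt n\,b^{-1/6}$ of them fail to be regular. So $N\ge\sqrt n\,e^{-2L^{1/4}}$ w.o.p.

By Markov's inequality, $N\le e^{L^{1/4}}\mathbb E[N\mid\mathcal A]$ w.o.p. Therefore $\ell\ge\sqrt n\,e^{-4L^{1/4}}$ w.o.p.

**The coupling.** Take two finite point processes with intensities $\nu,\nu'$ and sizes $M,M'$. They can be coupled so that their symmetric difference has expected size at most
$$\|\nu-\nu'\|+2\,\mathbb E[M(M-1)]+2\,\mathbb E[M'(M'-1)]. \tag{15}$$
To see this, replace each process by the empty one when it has two or more points. For the first process, this removes at most $\mathbb E[M(M-1)]$ points on average and changes the intensity by at most that amount; the second is treated likewise. The reduced processes have at most one point. Couple them to agree on the common part of their intensities.

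Given $\mathcal A$, apply (15) independently in each block. The first process consists of the regular segments of block $i$ that lie in $B_\varepsilon\cap\mathcal C$. The second is a Poisson process $\Pi_i$ with intensity $\ell_i\mathbb Q|_{B_\varepsilon}$. Then $\Pi=\bigcup_i\Pi_i$ has the required conditional law.

**Conclusion.** Fix $u$ in $\Omega_0$ such that (13) holds, and put
$$U=Z(\gamma)e^{\gamma(d+\varepsilon)L/2}=e^{(-I(\gamma)+\gamma\varepsilon+o(1))L/2}\ \ge\ \mathbb Q(B_\varepsilon).$$
On $B_\varepsilon$ we have $|W_j|\le2L$ for $0\le j<L$. Gaussian tails for the remaining $H$ increments give $\mathbb Q(B_\varepsilon\setminus\mathcal C)\le e^{-L^2}U$.

On the event in (ii), the contributions to $|\Xi\triangle\Pi|$ have the following expectations given $u$.

- Marginal segments, segments outside $\mathcal C$, and the differences of intensities contribute at most $C\sqrt n\,UL^3b^{-1/5}$, by (7), (i) and (14).
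- Pairs of segments in one block contribute at most $C\sqrt n\,Ub\,e^{-c_1L}$, by (7) and (13).
- Pairs of Poisson points in one block contribute at most $2U^2\,\mathbb E[\sum_i\ell_i^2\mid u]\le C\sqrt n\,U^2b$.

By the choice of $\eta$, and since $\gamma\varepsilon<\eta/20$, the total is at most
$$\sqrt n\,Ue^{-\eta L/6}\le e^{(\kappa-\eta/8)L}$$
for large $L$. Markov's inequality gives $|\Xi\triangle\Pi|\le e^{(\kappa-\eta/10)L}$ w.o.p. ∎
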